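# Optimal detection of joint and multivariate stochastic dominance for bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a stochastic dominance effect must be to be detectable from $n$ paired observations with a bounded density. The null hypothesis is that the two components are equivalent, and the alternative is that one dominates the other. The effect is measured by the largest difference of probabilities over upper sets. We show that the joint stochastic order of Shanthikumar and Yao is weak joint dominance on every increasing scale, and that its minimax separation is of exact order $\sqrt{\log n/n}$. For $d$-variate weak joint dominance the exact order is $n^{-1/2}$ if $d=1$, $\sqrt{\log n/n}$ if $d=2$, $n^{-2/(d+2)}$ if $3\le d\le5$, $n^{-1/4}(\log n)^{-1/8}$ if $d=6$, and $n^{-1/4}$ if $d\ge7$. The same rates hold in the classical two-sample problem for the multivariate stochastic order. The optimal tests keep their level under every null distribution and for every sample size.

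## 1. Introduction

The usual stochastic order $\le_{\rm st}$ (Lehmann, 1955) compares $X$ and $Y$ through their marginal laws. To take dependence into account, Shanthikumar and Yao (1991) introduced the joint stochastic order $X\le_{\rm st:j}Y$, which is equivalent to $(-Y,X)\le_{\rm st}(-X,Y)$. Belzunce and Martínez-Riquelme (2026) point out the lack of statistical tools for this order. They work instead with the weak joint dominance $X\le_{\rm st:wj}Y$, defined by $X-Y\le_{\rm st}Y-X$ and also studied by Montes et al. (2020). They check it with a Kolmogorov–Smirnov statistic, and then use Student's t test to decide whether it is strict. They also note that it is not preserved by changes of scale, and they propose a multivariate version whose inference is left open.

These points lead to one question: how many observations are needed to detect that one variable dominates the other? The following example shows that the means can be a poor guide.

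**Example 1.** Let $I=[-1/2,1/2]$, let $0<r<1/4$, and let $\psi:I\to[-1/4,1/4]$ be increasing. Let $(X,Y)$ have density $1+\rho(y-\psi(x))$ on $I^2$, where $\rho(t)=\operatorname{sign}(t)1\{|t|<r\}$. Thus a mass $r$ has been moved upwards across the graph of $\psi$. Then $X\le_{\rm st:j}Y$ and
$$P(Y>\psi(X))-P(X>\psi(Y))\ge r,\qquad\text{but}\qquad E[Y-X]=r^2 .$$
The t test needs of the order of $r^{-4}$ observations, whereas $r^{-2}$ would suffice if $\psi$ were known.

We prove that of the order of $r^{-2}\log(1/r)$ observations suffice for all effects of size $r$ with a bounded density, and that in the worst case the logarithm cannot be removed. We also solve the multivariate problem in every dimension.

The empirical effect does not reveal these rates. For two uniform samples, the largest discrepancy over upper sets has order $n^{-1/2}(\log n)^{3/4}$ in the plane (Shor, 1986; Rhee and Talagrand, 1988; see Cheng et al., 2026, for sharp asymptotics in an isotropic analogue). In dimension $d$ it has order at least $n^{-1/d}$, as is seen from an antichain of cubes of side $n^{-1/d}$. For every $d\ge2$, our tests therefore detect effects below the noise level of the Kolmogorov–Smirnov statistic. Related work includes the minimax tests of Green et al. (2024) for a total variation metric and the sequential dominance tests of Arnold et al. (2026). We know of no earlier determination of the present rates for $d\ge2$.

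Quadratic tests and second moment lower bounds are classical (Ingster and Suslina, 2003). The planar case is closest to the detection of a path in a noisy $m\times m$ lattice (Arias-Castro et al., 2008). Chatterjee and Zeitouni (2018) detect a signal of order above $(\log m)^{-1/2}$ per site by iterating a quadratic statistic over scales. Our Proposition 8 adapts their idea to signals of variable strength. The lower bound in those papers requires a signal below $1/\log m$, which is too weak here. We use a different random curve, together with a refinement of local nondeterminism (Berman, 1973).

Section 2 relates the two joint orders and states the main theorem. Section 3 constructs the tests, and Section 4 proves the matching lower bounds. Section 5 discusses what remains open.

## 2. Joint dominance, changes of scale and the detection problem

A Borel set $U\subseteq\mathbb R^d$ is an *upper set* if $u\in U$ and $u\le v$ imply $v\in U$. The letter $U$ always denotes such a set. A *scale* is an increasing homeomorphism of $\mathbb R$. Put
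$$\Delta_{\rm j}(X,Y)=\sup_U\{P((-X,Y)\in U)-P((-Y,X)\in U)\}.$$
First we show that this is the largest weak joint effect visible on any scale. The argument is a version of the representation of semiorders by Scott and Suppes (1958).

**Theorem 2.** *For every random vector $(X,Y)$,*
$$\Delta_{\rm j}(X,Y)=\sup_{\phi,t}\{P(\phi(Y)-\phi(X)>t)-P(\phi(X)-\phi(Y)>t)\},$$
*where $\phi$ ranges over scales and $t$ over $\mathbb R$. In particular, $X\le_{\rm st:j}Y$ if, and only if, $\phi(X)\le_{\rm st:wj}\phi(Y)$ for every scale $\phi$.*

*Proof.* Let $\nu$ be the law of $(X,Y)$ minus the law of $(Y,X)$. Let $\mathcal A$ be the family of Borel sets whose indicator decreases in $x$ and increases in $y$. Then $\Delta_{\rm j}=\sup_{A\in\mathcal A}\nu(A)$. Every set $\{\phi(y)-\phi(x)>t\}$ lies in $\mathcal A$, which gives one inequality.

For the other, take $A\in\mathcal A$ with $\nu(A)>0$, and let $A^*$ be its reflection in the diagonal. The set $A\setminus A^*$ lies in $\mathcal A$, is contained in $\{x<y\}$, and has the same $\nu$-measure as $A$. Choose a compact set $K\subseteq A\setminus A^*$ that nearly exhausts it for $|\nu|$, and put
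$$\psi(x)=\min\{y':(x',y')\in K,\ x'\ge x\}\in(-\infty,\infty].$$
This function is increasing and lower semicontinuous, and $\psi(x)\ge x+\delta$ for some $\delta>0$. Moreover, $K\subseteq\{y\ge\psi(x)\}\subseteq A\setminus A^*$.

For $m\ge2$ let
$$\psi_m(x)=(1-1/m)\inf_u\{\psi(u)+m|x-u|\}+x/m .$$
Each $\psi_m$ is a scale, $x+\delta/2\le\psi_m(x)<\psi(x)$, and $\psi_m\to\psi$ pointwise. Hence $\nu\{y>\psi_m(x)\}\to\nu\{y\ge\psi(x)\}$. Let $\phi$ map $[0,\psi_m(0)]$ affinely onto $[0,1]$, and extend it by $\phi\circ\psi_m=\phi+1$. Then $\phi$ is a scale and $\{y>\psi_m(x)\}=\{\phi(y)-\phi(x)>1\}$. This proves the formula.

The last assertion follows because $X\le_{\rm st:j}Y$ means $\Delta_{\rm j}(Y,X)=0$. ∎

Next we put the joint order and the multivariate weak joint order in a common form.

**Definition 3.** We observe $n$ independent copies of a random vector $V\in I^d$, in one of two sett:

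- **(J)** $d=2$, $V=(-X,Y)$ and $\tau(v_1,v_2)=(-v_2,-v_1)$.
- **(W)** $d\ge1$, $V=\mathbf Y-\mathbf X$ and $\tau v=-v$.

The *effect* is $\Delta=\sup_U\{P(V\in U)-P(\tau V\in U)\}$. Given $B>1$, the hypotheses are
$$H_0:\ \tau V=_{\rm st}V,\qquad H_1(r):\ V\text{ has a density at most }B,\quad\tau V\le_{\rm st}V,\quad\Delta>r .$$

In (J), the null hypothesis is exchangeability and the order in $H_1$ is $X\le_{\rm st:j}Y$. In (W), the order is $\mathbf X\le_{\rm st:wj}\mathbf Y$. Let
$$r_d(n)=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-2/(d+2)},&d=3,4,5,\\ n^{-1/4}(\log n)^{-1/8},&d=6,\\ n^{-1/4},&d\ge7.\end{cases}$$

**Theorem 4.** *Fix $d$, $B>1$ and $0<\alpha<\beta<1$. In both (J) and (W) there are positive constants $c_*,C_*,n_0$ with the following properties.*

1. *For each $n$ there is a randomized test whose rejection probability is at most $\alpha$ under every law in $H_0$. For $n\ge n_0$, its power is at least $\beta$ throughout $H_1(C_*r_d(n))$.*
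2. *For $n\ge n_0$, every test whose rejection probability under the uniform law is at most $\alpha$ has power less than $\beta$ at some law in $H_1(c_*r_d(n))$.*

*For $d\le5$, part 1 remains true if the condition $\tau V\le_{\rm st}V$ is dropped from $H_1$.*

**Remark 5.** The same rates hold for testing $\mathbf X=_{\rm st}\mathbf Y$ against $\mathbf X\le_{\rm st}\mathbf Y$ from two samples of size $n$ with densities at most $B$ on $[0,1]^d$. The effect is now $\sup_U\{P(\mathbf Y\in U)-P(\mathbf X\in U)\}$. For the upper bound, let a fair coin choose $V=\mathbf Y/2$ or $V=-\mathbf X/2$. This gives an instance of (W) with a bounded density and at least half the effect. For the lower bound, take $\mathbf X$ uniform and use the laws of Section 4 for $\mathbf Y$.

**Remark 6.** Applying $\pi^{-1}\arctan$ to each coordinate of $V$ changes neither the orders nor $\Delta$. Hence part 1 covers unbounded observations whose transformed density is bounded, including all nondegenerate normal laws.

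Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the unknown law. We write $\Phi$ for the standard normal distribution function and $\mathbf 1=(1,\dots,1)$. By considering lines parallel to $\mathbf 1$, we have
$$\big|((U-t\mathbf 1)\setminus U)\cap[-2,2]^d\big|\le Ct,\qquad t>0.\tag{1}$$

## 3. Nonparametric tests that attain the rates

In this section we prove part 1 of Theorem 4. Let $f\le B$ be the density of $V$ and let $\theta=f-f\circ\tau$, so that $\Delta=\sup_U\int_U\theta$. First we dispose of the level.

**Proposition 7.** *Suppose that a test $T\in[0,1]$ has errors at most $\delta$ under $H_1(r)$ and under the null laws with density at most $B$. Let $\bar T$ be its average over the $2^n$ ways of applying $\tau$ to some of the observations. Then $T1\{\bar T\le\alpha\}$ has level $\alpha$ under every law in $H_0$, and power at least $1-\delta-\delta/\alpha$ on $H_1(r)$.*

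*Proof.* Under $H_0$ the rejection probability is $E[\bar T1\{\bar T\le\alpha\}]\le\alpha$. Under $f$, the mean of $\bar T$ is the mean of $T$ under the null density $(f+f\circ\tau)/2$, so it is at most $\delta$. Markov's inequality completes the proof. ∎

It is therefore enough to make both errors smaller than an arbitrary fixed $\delta$ over bounded densities.

### 3.1 The planar case

Let $\mathcal D_j$ be the family of dyadic squares of side $2^{-j}$ in $I^2$. A square is *cut* by $U$ if both $U$ and its complement meet it in positive measure. Each diagonal of the grid in direction $(1,1)$ contains at most one cut square. So at most $2^{j+1}$ squares of $\mathcal D_j$ are cut, and every square has an uncut child.

The first result amplifies a weak nonnegative signal carried by the cut squares.

**Proposition 8.** *There are increasing maps $S_J:\mathbb R^{\mathcal D_J}\to\mathbb R$, $3^J$-Lipschitz for the maximum norm, and absolute constants $A,J_0$ with the following properties. If $\zeta$ has independent standard normal entries, then $S_J(\zeta)$ is standard normal. If $J\ge J_0$, $\mu\ge0$ and, for some $U$,*
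$$2^{-J}\sum_{Q\in\mathcal D_J\text{ cut by }U}\mu_Q\ge A/\sqrt J,$$
*then $P(S_J(\zeta+\mu)\le J+1)\le2e^{-J/2}$.*

*Proof.* *Construction.* Put $\kappa=1/(2\sqrt J)$. For $z\in\mathbb R^4$, let $z^\perp$ be its component orthogonal to $\mathbf 1$, and let
$$T(z)=\tfrac12\sum_iz_i+\kappa|z^\perp| .$$
This function is increasing and $3$-Lipschitz for the maximum norm. For standard normal $z$, the variable $R=|z^\perp|$ has density proportional to $r^2e^{-r^2/2}$, and the density $p_T$ of $T$ satisfies
$$(-\log p_T)''(s)=1-\kappa^2\operatorname{Var}(R\mid T=s)\in[1-\kappa^2,1].$$
Here we used that a density $e^{-w}$ with $w''\ge1$ has variance at most $1$ (Brascamp and Lieb, 1976).

By Caffarelli (2000), the increasing map carrying $e^{-w_1}$ to $e^{-w_2}$ is $\sqrt{a/b}$-Lipschitz when $w_1''\le a$ and $w_2''\ge b$. So the increasing map $\Psi$ that makes $\Psi(T)$ standard normal satisfies $1-\kappa^2\le\Psi'\le1$. Assign to each square the value of $\Psi\circ T$ at its four children, starting from $\mathcal D_J$. Let $S_J$ be the value at the root. Only the last assertion remains to be proved.

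*One step.* Let $R_t=|D+te|$, where $D$ is standard normal in $\mathbb R^3$ and $|e|=1$. Let $q_t(p)$ be the $p$-quantile of $G+\kappa R_t$, with $G$ an independent standard normal variable. Put $H(t)=\log(\sinh t/t)$. This function is increasing and convex on $[0,\infty)$, and $H(t)\ge c\min(t^2,t)$.

Given $R_t=r$, the cosine of the angle between $D+te$ and $e$ has mean $H'(tr)$. Implicit differentiation therefore gives
$$\partial_tq_t=\kappa E[H'(tR_t)\mid G+\kappa R_t=q_t]\ge0 .$$
The conditional density of $R_t$ here is proportional to
$$r\sinh(tr)\exp\{\kappa q_tr-(1+\kappa^2)r^2/2\}.$$
If $q_t\ge-1/\kappa$, its ratio to $r^2e^{-r-r^2}$ is increasing, so the conditional probability of $R_t\ge1$ is at least an absolute constant $c_0$. Thus
$$q_t(p)\ge q_0(p)+c_0\kappa H(t)\quad\text{whenever }q_0(p)\ge-1/\kappa .$$
The excluded values of $p$ have measure at most $\Phi(-1/\kappa)\le e^{-2J}$.

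Now let $\mu\in\mathbb R_+^4$ have a zero entry, and put $m=\frac12\sum_i\mu_i$. Then $|\mu^\perp|\ge m/2$. For standard normal $z$, the quantile transform of $T(z+\mu)$ gives a standard normal variable $z'$, which is a function of $z$, such that
$$\Psi(T(z+\mu))\ge z'+(1-\kappa^2)\{m+c_0\kappa H(m/2)\}\tag{2}$$
outside an event of probability $e^{-2J}$.

*Iteration.* By monotonicity we may set $\mu_Q=0$ on uncut squares. Define $\mu_Q$ on coarser squares recursively as the shift on the right of (2). It again vanishes on uncut squares. Put $M_j=2^{-j}\sum_{Q\in\mathcal D_j}\mu_Q$. Applying (2) at every node gives $S_J(\zeta+\mu)\ge\zeta_0+M_0$, with $\zeta_0$ standard normal, outside an event of probability at most $4^Je^{-2J}\le e^{-J/2}$.

At most $2^j$ squares of $\mathcal D_{j-1}$ are cut, so Jensen's inequality gives
$$M_{j-1}\ge(1-\kappa^2)\{M_j+2c_0\kappa H(M_j/4)\}.$$
Since $M_J\ge2A\kappa$, for large $A$ and $J$ it follows inductively that
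$$M_{j-1}\ge M_j+c_1\kappa\min(M_j^2,M_j),$$
where $c_1\in(0,1)$ is absolute. While $M_j\le1$, its reciprocal falls by at least $c_1\kappa/2$ at each step. So it exceeds $1$ within $4J/(Ac_1)+1\le J/2$ steps. Consequently $M_0\ge(1+c_1\kappa)^{J/2}\ge2J$ for large $J$, and the assertion follows. ∎

Next we produce the inputs of $S_J$ from the data. Put $(Z,e)=(V,1)$ if $V_1+V_2>0$, and $(Z,e)=(\tau V,-1)$ otherwise. Then $Z$ has a density $g\le2B$, and $E[e\,u(Z)]=\int u\,\theta_+$ for bounded $u$, where $\theta_+=\theta1\{v_1+v_2>0\}$. We have $\int_U\theta=\int_U\theta_+-\int_{\tau U}\theta_+$, and the complement of $\tau U$ is an upper set. Therefore
$$\sup_U\Big|\int_U\theta_+\Big|\ge\Delta/3.\tag{3}$$

Use a Poisson number of observations with mean $\nu=n/2$, and accept if this number exceeds $n$. That event has vanishing probability, so we may treat the data as a marked Poisson process. Let $4^k\le\nu<4^{k+1}$. The orthonormal Haar basis consists of the constant and three functions for each dyadic square; those attached to $\mathcal D_i$ have level $i$. For a basis function $\psi$ put
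$$A_\psi=\nu^{-1/2}\sum_le_l\psi(Z_l),\qquad D_\psi=\nu^{-1}\sum_l\psi(Z_l)^2,\qquad a_\psi=EA_\psi=\sqrt\nu\int\psi\,\theta_+ .$$

Let $L$ be a power of two with $8\le L<k$, and let $J=L/8$. The *block* $L$ consists of the Haar functions of levels $L\le i<\min(2L,k)$, with weights $w_\psi=2^{J-i}/(8B\sqrt L)$. For a square $R$, summing over the functions of the block supported in $R$, define
$$T_R=\sum w_\psi(A_\psi^2-D_\psi),\qquad m_R=\sum w_\psi a_\psi^2 .$$
Let $T_R^*$ be $T_R$ computed with new independent fair signs. For $Q\in\mathcal D_J$, with independent standard normal variables $G_Q$, put
$$\hat v_Q=\sum_{R\in\mathcal D_L,\,R\subset Q}(T_R^*)^2,\qquad W_Q=T_Q+\sqrt{(1-\hat v_Q)_+}\;G_Q .$$

**Proposition 9.** *There are independent standard normal variables $\zeta_Q$, $Q\in\mathcal D_J$, such that*
$$E(\zeta_Q+m_Q/2-W_Q)_+\le CL^{3/2}2^{J-L}.$$
*Under $H_0$ the same bound holds for $E|W_Q-\zeta_Q|$. The constant depends only on $B$.*

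*Proof.* Write $\bar A_\psi=A_\psi-a_\psi$ and $T_R=N_R+\Lambda_R+m_R$, where
$$N_R=\sum w_\psi(\bar A_\psi^2-D_\psi),\qquad\Lambda_R=2\sum w_\psi a_\psi\bar A_\psi .$$
The variable $N_Q$ is a compensated double Poisson integral. It is centred, and its variance is
$$v_Q=2\iint\Big(\sum w_\psi\psi(z)\psi(z')\Big)^2g(z)g(z')\,dz\,dz'\le8B^2\sum w_\psi^2\le\tfrac38 .$$
This expression depends only on $g$, so $E\hat v_Q=v_Q$.

Since $4^i\le\nu$, all cumulants of $\bar A_\psi$ and $D_\psi$ are at most $2B$ in absolute value. For $R\in\mathcal D_L$, the terms of $N_R$ with a given level $i$ and Haar type are $4^{i-L}$ independent centred variables. Their sum has $L^4$ norm at most $C2^{J-L}/\sqrt L$. Hence $\|N_R\|_4\le C\sqrt L\,2^{J-L}$, and the same holds for $T_R^*$. Summing over the $4^{L-J}$ independent squares in $Q$ gives
$$\sum_RE|N_R|^3+E|\hat v_Q-v_Q|\le CL^{3/2}2^{J-L}.\tag{4}$$

If $u$ is $1$-Lipschitz, then $x\mapsto Eu(x+\sqrt{1-v_Q}\,G_Q)$ has third derivative bounded by an absolute constant. Lindeberg's replacement argument thus bounds the $L^1$ Wasserstein distance from $N_Q+\sqrt{1-v_Q}\,G_Q$ to the standard normal law by a multiple of (4). Let $\zeta_Q$ be its quantile transform to that law. Replacing $v_Q$ by $\hat v_Q$ costs another multiple of (4).

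Under $H_0$ we have $\Lambda_Q=m_Q=0$, and the proof is complete. In general, $E\Lambda_Q^2\le C2^{J-L}m_Q$. If $m_Q>0$, then $(-\Lambda_Q-m_Q/2)_+\le\Lambda_Q^2/(2m_Q)$, which gives the first bound. ∎

Fix a large power of two $L_0$. The planar test has the following steps.

**S1.** Compute $\sum A_\psi^2$ over the constant and the Haar functions of levels below $L_0$. Reject if it exceeds $\log n$.

**S2.** For each block $L=L_0,2L_0,4L_0,\dots$ below $k$, compute $S_J(W)$. Reject if $S_J(W)>J$.

*Proof of Theorem 4, part 1, for $d=2$.* The errors in Proposition 9 change $S_J$ by at most $12^JCL^{3/2}2^{J-L}\le CL^{3/2}2^{-3L/8}$ in mean. Under $H_0$, step S2 therefore rejects with probability at most
$$\sum_L\{\Phi(1-L/8)+CL^{3/2}2^{-3L/8}\},$$
which is small for large $L_0$. Step S1 rejects with probability tending to zero.

Under the alternative, choose $U$ nearly attaining the supremum in (3). Put $u_\psi=\int_U\psi$, and let $F_L=\sum a_\psi u_\psi$ over block $L$. At level $i$ we have $|u_\psi|\le2^{-i}$, and $u_\psi=0$ on uncut squares. By the Cauchy–Schwarz inequality,
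$$F_L^2\le48BL^{3/2}\,2^{-J}\sum_{Q\in\mathcal D_J\text{ cut}}m_Q.\tag{5}$$
The cut squares of $\mathcal D_k$ have total area at most $2^{1-k}$, so
$$\sqrt\nu\,\Big|\int_U\theta_+\Big|\le\Big(\sum_{\rm S1}a_\psi^2\Big)^{1/2}+\sum_L|F_L|+4B .$$

Now $\sum_L\sqrt L\le C\sqrt{\log n}$. Given $A'$, if $C_*$ is large, then either $\sum_{\rm S1}a_\psi^2\ge4\log n$ or $F_L^2\ge A'L$ for some block. In the first case S1 rejects with probability tending to one. In the second case, for large $A'$, (5) shows that $\mu_Q=m_Q/2$ satisfies the hypothesis of Proposition 8. That block then fails to reject with probability at most $2e^{-L/16}+CL^{3/2}2^{-3L/8}$, which is small. ∎

### 3.2 The other dimensions

From now on in this section, $\tau v=-v$. For $d=1$, the Dvoretzky–Kiefer–Wolfowitz inequality estimates $\Delta$ with error $O_P(n^{-1/2})$, uniformly in the law, and this proves part 1.

For $d\ge3$, let $\theta_j$ be the convolution of $\theta$ with the uniform density on $[0,2^{-j}]^d$, and put $M=2E[V_1+\dots+V_d]$. The next result shows that, under dominance, an effect leaves a trace at coarse resolutions.

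**Proposition 10.** *Under $H_1(r)$ we have $M\ge cr^2$. Moreover, if $j\ge0$ and $2^{-j}\ge8M/r$, then $\sup_U\int_U\theta_j\ge c\,2^jr^2$.*

*Proof.* By Strassen (1965), there is a coupling $Z\le Z'$ of $\tau V$ and $V$. Then $M=E|Z'-Z|_1$, and $P(Z\notin U,Z'\in U)>r$ for some $U$. By (1), at most $CBt$ of this probability has $|Z'-Z|_1\le t$. Taking $t=r/(2CB)$ proves the first claim.

For the second, let $w=2^{-j}$ and $s=w/4$. By Markov's inequality, the event
$$\mathcal E=\{Z\notin U,\ Z'\in U,\ |Z'-Z|_1\le s\}$$
has probability at least $r/2$. For a grid cube $Q$ of side $s$, put $F_Q=P(\mathcal E,Z\in Q)$. A bounded number of cubes on each diagonal have $F_Q>0$, so there are at most $Cw^{1-d}$ such cubes.

Fix $Q$, and let $a_i$ be the mass that the nonnegative measure $\partial_i1_U$ gives to $Q+[0,s]^d$. Let $\phi(z)$ be the average of $1_U$ over $z+[-w/2,w/2]^d$. For $z\in Q$ and $u\in[0,s]^d$, integration of the derivatives gives
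$$\phi(z+u)-\phi(z)\ge w^{-d}\,a\cdot u,\qquad|\{z\in Q:z\notin U,\ z+u\in U\}|\le a\cdot u .$$
If $a\cdot u\le t$, then $u\le u^*$, where $u_i^*=\min(s,t/a_i)$ and $a\cdot u^*\le dt$. Hence
$$P(\mathcal E,\ Z\in Q,\ a\cdot(Z'-Z)\le t)\le Bdt .$$
Take $t=F_Q/(2Bd)$. Since $\phi$ is increasing, summing over the cubes gives
$$\int\phi\,\theta=E[\phi(Z')-\phi(Z)]\ge\frac{w^{-d}}{4Bd}\sum_QF_Q^2\ge\frac{cr^2}{w}.$$
The left side is the integral of $\theta_j$ over a translate of $U$. ∎

*Proof of Theorem 4, part 1, for $d\ge3$.* By Chebyshev's inequality, the sample mean of $V_1+\dots+V_d$ distinguishes $H_0$ from $M\ge Cn^{-1/2}$. Proposition 10 therefore settles $d\ge7$.

For $3\le d\le6$, put $y_j=2^{-jd/4}\|\theta_j\|_2$. The function $\theta_{i-1}$ is the average of the translates of $\theta_i$ by $\{0,2^{-i}\}^d$. Telescoping, and using (1) and the Cauchy–Schwarz inequality, we get
$$\Big|\int_U\theta_j\Big|\le C\sum_{i\le j}2^{-i/2}\|\theta_i\|_2=C\sum_{i\le j}2^{i(d-2)/4}y_i.\tag{6}$$

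Given weights $\pi_0,\dots,\pi_k\ge0$, let $\Theta=\sum\pi_jy_j^2$ and $K=\sum\pi_j2^{-jd/2}K_j$. Here $K_j$ is the density of the difference of two independent uniform points of $[0,2^{-j}]^d$. The kernel $K$ is positive definite. Since $\int K_iK_j\le2^{d\min(i,j)}$, we have $\|K\|_1+\|K\|_2\le C\|\pi\|_2$.

The U-statistic with kernel $K(v-v')-K(v+v')$ has mean $\Theta/2$. Its variance is at most
$$C\{\|K*\theta\|_2^2/n+\|K\|_2^2/n^2\}\le C\{\|\pi\|_2\Theta/n+\|\pi\|_2^2/n^2\}.$$
So it distinguishes $H_0$ from $\Theta\ge C\|\pi\|_2/n$, for a sufficiently large $C$. We check this condition under $H_1(r)$, with $r=C_*r_d(n)$.

For $3\le d\le5$, take $2^{-k}\le r_d(n)<2^{1-k}$ and $\pi_j=2^{-(k-j)/4}$. By (1), $|\int_U(\theta-\theta_k)|\le C2^{-k}$. For large $C_*$, (6) then gives $r/2\le C2^{k(d-2)/4}\Theta^{1/2}$. Thus $\Theta\ge cC_*^2/n$, as required.

For $d=6$, combine the sample mean with the U-statistic for $k=\lfloor\frac18\log_2n\rfloor$ and $\pi_j=1$. We may assume $M\le Cn^{-1/2}$, so Proposition 10 applies to all $j\le k$ when $n$ is large. With (6), it gives $cr^2\le\sum_{i\le j}2^{i-j}y_i$. Summing over $j$ gives $\sum y_i\ge ckr^2$. Hence $\Theta\ge ckr^4\ge cC_*^4\sqrt k/n$, as required. ∎

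Dominance was used only through Proposition 10, so the last sentence of Theorem 4 is also proved.

**Remark 11.** By Proposition 10, Student's t test on $V_1+\dots+V_d$ attains the rate $n^{-1/4}$ in every dimension. It does no better. For small fixed $a>0$, the density $1+a\operatorname{sign}(v_d)1\{|v_d|<r\}$ has effect at least $ar$, while the sum has mean $ar^2$. If $r=o(n^{-1/4})$, the t statistic is asymptotically standard normal. So this test has the optimal rate exactly when $d\ge7$.

## 4. Alternatives that no test can detect

In this section we prove part 2 of Theorem 4. For $d=1$ it suffices to compare the uniform density with $1+cn^{-1/2}\operatorname{sign}(v)$, for small $c$.

For $d\ge2$ we move mass upwards across a random surface. Write points as $(x,y)$, translated so that $x\in[0,1]^{d-1}$ and $y\in I$. Let $\rho$ be odd, nonnegative on $(0,\infty)$ and supported in $[-1/8,1/8]$, with $|\rho|\le\min(1,B-1)$. Put
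$$K(t)=n\int\rho(y)\rho(y+t)\,dy .$$
For a function $h$ on $[0,1]^{d-1}$, let $\|Dh\|$ be the total variation of its extension by zero.

**Proposition 12.** *There is $\delta=\delta(d,\alpha,\beta)>0$ with the following property. Let $h,\tilde h$ be independent copies of a random function such that*
$$E(\|h\|_\infty+\|Dh\|)\le\delta,\qquad E\exp\int K(h(x)-\tilde h(x))\,dx\le1+\delta.\tag{7}$$
*If $r<\frac12\int_0^\infty\rho$, then every test of level $\alpha$ at the uniform law has power less than $\beta$ at some law in $H_1(r)$.*

*Proof.* Let $\gamma=1/(8d)$. A function of bounded variation agrees with a $\gamma$-Lipschitz function $\hat h$ outside a set of measure at most $C\|Dh\|/\gamma$ (Ambrosio et al., 2000, Theorem 5.34). So, with probability at least $1-C\delta$, we have $\|h\|_\infty\le1/8$ and $|\{h=\hat h\}|\ge1/2$. Condition on this event, and put
$$\vartheta_h(x,y)=\rho(y-h(x)+\gamma|x|_1).$$

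On each vertical segment of the cube, $\vartheta_h$ has integral zero, and its integral over any upper part of the segment is nonnegative. Hence $1+\vartheta_h$ is a density that dominates the uniform law. Since $\tau$ reverses the order and preserves the uniform law, we get $\tau V\le_{\rm st}V$ and $\Delta\ge\sup_U\int_U\vartheta_h$. The upper set $\{y>\hat h(x)-\gamma|x|_1\}$ of the cube shows that this supremum is at least $\frac12\int_0^\infty\rho$.

The mixture of the $n$-fold products of these laws has $\chi^2$ divergence from the uniform law equal to
$$E\Big(1+\int\vartheta_h\vartheta_{\tilde h}\Big)^n-1\le\frac{1+\delta}{(1-C\delta)^2}-1 .$$
The average power is at most $\alpha+\sqrt{\chi^2}$, which is less than $\beta$ for small $\delta$. ∎

In each construction below, $h$ contains a factor $\sigma\in(0,1)$ and $E(\|h\|_\infty+\|Dh\|)\le C\sigma$ uniformly in $n$. We fix $\sigma$ so that the first condition in (7) holds. Later constants may depend on it.

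### 4.1 The planar case

Let $\varepsilon=1/(2\lceil\sqrt n\rceil)$ and $k=\log(1/\varepsilon)$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, supported in $[-1/8,1/8]$ and equal to one near zero. Take
$$\rho(y)=a\,\chi(y)\frac{y}{y^2+\varepsilon^2},\qquad\lambda=\pi^2na^2=c_2/k,$$
with $c_2>0$ small. Then $\|\rho\|_\infty\to0$, and
$$\int_0^\infty\rho\ge a(k-C)\ge c\sqrt{\log n/n}.$$

The Fourier transform of $y/(y^2+\varepsilon^2)$ has modulus $\pi e^{-\varepsilon|\omega|}$. The part removed by the cutoff is bounded in the Sobolev space $H^1$, so its Fourier transform is bounded in $L^1\cap L^2$. Consequently
$$K\le\lambda q+C\lambda,\tag{8}$$
where $q$ is the Cauchy density with scale $2\varepsilon$. The effect thus gains a factor $k$, while $K$ essentially counts only the meetings of the two curves.

For the slope of $h$ we use the cone construction of a logarithmically correlated field (Bacry and Muzy, 2003). Let $W$ be Gaussian white noise on $\{(s,t):\varepsilon\le t-s\le1\}$ with control measure $d\mu=ds\,dt/(t-s)^2$. Put $\eta(x)=W\{s\le x\le t\}$, which has variance $k$. With an independent standard normal variable $G$, let
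$$h(x)=\sigma\Big(G+k^{-1/2}\int_0^x\eta\Big).$$

Consider points $x_1<\dots<x_p$ in $[0,1]$ whose gaps have lengths $r_1,\dots,r_{p-1}\ge2\varepsilon$. Rank the gaps by decreasing length, breaking ties from left to right. Their *Cartesian tree* has the first gap in this ranking as its root, and is defined recursively on each side of that gap. Let $r_i^+$ be the length of the parent of gap $i$, with $r_i^+=1$ for the root. Let $\eta_i$ be the average of $\eta$ over gap $i$.

**Proposition 13.** *For an absolute constant $c>0$,*
$$\det\operatorname{Cov}(\eta_1,\dots,\eta_{p-1})\ge c^{\,p}\prod_i\{1+\log(r_i^+/r_i)\}.$$

*Proof.* The determinant is the product of the conditional variances $v_i$ of $\eta_i$ given the averages ranked before it. Thus, for suitable coefficients $b_j$,
$$v_i=\operatorname{Var}\Big(\eta_i+\sum_{j\text{ before }i}b_j\eta_j\Big)=\int(F(t)-F(s))^2\,d\mu .$$
Here $F$ is continuous and affine on each gap. It has increment $1$ on gap $i$ and increment $b_j$ on each earlier gap $j$, and is constant elsewhere.

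Gap $i$ and its descendants form an interval $C_i$, of length $\ell_i$, across which $F$ increases by $1$. The gaps adjacent to $C_i$ have length at least $r_i^+$. Call their coefficients $b_-$ and $b_+$, with value zero for a missing gap. Integrating over pairs $s,t$ that lie in a single gap gives
$$v_i\ge(1+b_-^2+b_+^2)/8.\tag{9}$$

Suppose that $\ell_i\le r_i^+/3$. Let $s$ and $t$ range over the intervals of length $r_i^+/3$ immediately to the left and right of $C_i$. This region has $\mu$-measure at least $\log(r_i^+/(6\ell_i))$, and on it
$$|F(t)-F(s)-1|\le(|b_-|+|b_+|)(t-s)/r_i^+ .$$
Using $(1+u)^2\ge\frac12-u^2$, we obtain
$$v_i\ge\tfrac12\log(r_i^+/(6\ell_i))-\tfrac29(b_-^2+b_+^2).$$
Together with (9), this gives $v_i\ge c\{1+\log^+(r_i^+/\ell_i)\}$ in all cases.

It remains to replace $\ell_i$ by $r_i$. Put $n_i=\ell_i/r_i$. If $r_i^+\le2r_i$, the replacement loses a constant factor. Otherwise it loses at most $1+\log n_i\le e^{n_i}$. Summing the identities $n_i=1+\sum_{j\text{ child of }i}n_jr_j/r_i$ gives
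$$n_{\rm root}+\sum_{j\ne{\rm root}}n_j(1-r_j/r_j^+)=p-1 .$$
So the $n_i$ with $r_i^+>2r_i$ sum to at most $2p$, and the total loss is at most $C^p$. ∎

*Proof of Theorem 4, part 2, for $d=2$.* Put $\xi=h-\tilde h$ and $\ell=2\varepsilon$. The integral $\int_0^1q(\xi(x))\,dx$ is an average of the sums $\ell\sum_xq(\xi(x))$ over translated grids of spacing $\ell$. By Jensen's inequality, it suffices to bound the exponential moment of each such sum.

Since $\lambda\ell q\le1$, we have $e^{\lambda\ell q}\le1+2\lambda\ell q$. The moment is therefore at most
$$1+\sum_{p\ge1}(2\lambda\ell)^p\sum_{x_1<\dots<x_p}E\prod_{i=1}^pq(\xi(x_i)).\tag{10}$$
As $q$ is a probability density, the last expectation is at most the maximum of the Gaussian density of $(\xi(x_i))_i$. Pass to $\xi(x_1)$ and the successive increments. The variance of $\xi(x_1)$ given the increments is at least $2\sigma^2$, so Proposition 13 bounds this maximum by
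$$C^p\prod_{i=1}^{p-1}\frac{\sqrt k}{r_i\sqrt{1+\log(r_i^+/r_i)}} .$$

There are at most $4^p$ Cartesian trees, and $1/\ell$ choices of $x_1$. For each tree, sum over the gap lengths from the leaves to the root. By grouping the lengths dyadically, each such sum satisfies
$$\sum_{r\in\ell\mathbb N,\ \ell\le r\le r^+}\frac{\ell\sqrt k}{r\sqrt{1+\log(r^+/r)}}\le Ck .$$
Hence (10) is at most $1+\sum_{p\ge1}(C\lambda)^pk^{p-1}$. For small $c_2$ this is $1+O(1/k)$. By (8), condition (7) holds for large $n$, and Proposition 12 applies. ∎

### 4.2 Dimensions three and higher

Let $\varepsilon=2^{-k}\le r_d(n)<2\varepsilon$, and let $\rho(y)=a\rho_1(y/\varepsilon)$. Here $a>0$ is a small constant, and $\rho_1\ne0$ is a fixed smooth odd function, supported in $[-1,1]$ and nonnegative on $(0,1)$. Then $\int_0^\infty\rho\ge car_d(n)$.

We use the convention $u(t)=\int\hat u(\omega)e^{i\omega t}d\omega$. For $\lambda=Cna^2\varepsilon^4$, scaling gives
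$$0\le\hat K(\omega)\le\lambda\omega^2,\qquad\|\hat K\|_1\le\lambda\varepsilon^{-3},\qquad\|\hat K\|_2^2\le\lambda^2\varepsilon^{-5}.$$

Attach independent standard normal variables $G_Q$ to the dyadic cubes of $[0,1]^{d-1}$. Let $Q_j(x)$ be the cube of level $j$ containing $x$, and put
$$h(x)=\sum_{j=0}^ks_jG_{Q_j(x)},\qquad s_j=\sigma2^{-j}\{(j+1)^{-2}+(k+1-j)^{-2}\}.$$
Then $E(\|h\|_\infty+\|Dh\|)\le C\sum2^js_j\le C\sigma$.

Let $b=2^{d-1}$, and let $\xi_j$ be the part of $h-\tilde h$ coming from levels greater than $j$. For a cube $Q$ of level $j$, define
$$1+u_j(t)=E\exp\int_QK(t+\xi_j(x))\,dx.\tag{11}$$
By independence of the $b$ children,
$$\hat u_{j-1}=\sum_{p=1}^b\binom bpv_j^{*p},\qquad v_j(\omega)=\hat u_j(\omega)e^{-s_j^2\omega^2}\ge0 .$$
The exponential moment in (7) equals $1+\|v_0\|_1$. Also $1+u_k=\exp(b^{-k}K)$, and $b^{-k}\|\hat K\|_1\to0$. So, for large $n$,
$$\hat u_k\le b^{-k}(\lambda\omega^2+3\lambda^2\varepsilon^{d-6}).\tag{12}$$

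**Proposition 14.** *Let $i\le j$ and $\Gamma_p=\sum_{l=i}^jb^{-l}s_l^{-p}$. There are constants $c,C$, depending only on $d$, such that the following holds for all $\lambda,\eta\ge0$. If $0\le\hat u_j\le b^{-j}(\lambda\omega^2+\eta)$ and $\bar\eta=\eta+\lambda^2\Gamma_5\le c/\Gamma_1$, then*
$$\hat u_i\le b^{-i}(\lambda\omega^2+C\bar\eta).$$

*Proof.* Suppose that $\hat u_l\le b^{-l}(\lambda\omega^2+\eta_l)$. Gaussian integration gives
$$\|v_l\|_1\le Cb^{-l}(\lambda s_l^{-3}+\eta_ls_l^{-1})\le C(\lambda\sqrt{\Gamma_1\Gamma_5}+\eta_l\Gamma_1).$$
If $\|v_l\|_1\le1$, then $\hat u_{l-1}\le bv_l+2^b\|v_l\|_2^2$. We may then take
$$\eta_{l-1}=\eta_l+C_1b^{-l}(\lambda^2s_l^{-5}+\eta_l^2s_l^{-1}).$$
Put $C_2=C_1+2$. As long as the preceding $\eta_l$ are at most $C_2\bar\eta$, the conditions $\|v_l\|_1\le1$ hold for small $c$. The next value is then at most
$$\eta+C_1\lambda^2\Gamma_5+C_1C_2^2\bar\eta^2\Gamma_1\le C_2\bar\eta .$$
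Downward induction completes the proof. ∎

*Proof of Theorem 4, part 2, for $d\ge3$.* Suppose first that $d\ne6$. Over the levels $0,\dots,k$ we have
$$\Gamma_1\le C,\qquad\Gamma_5\le C\max(1,\varepsilon^{d-6}).$$
The choice of $\varepsilon$ gives $\lambda^2\max(1,\varepsilon^{d-6})\le Ca^4$. For small $a$, (12) and Proposition 14 yield $\|v_0\|_1\le Ca^2$. This proves (7).

Now let $d=6$, so that $\lambda^2k\le Ca^4$. Put $m=\lceil11\log_2k\rceil$. On each cube $Q$ of level $m$, with centre $x_Q$, add to $h$ the affine function
$$\sigma\{2^{-m}G_Q'+\mathbf G_Q\cdot(x-x_Q)\},$$
with new independent standard normal coefficients. The bound $E(\|h\|_\infty+\|Dh\|)\le C\sigma$ persists. Let $u_m^*$ be (11) with these terms included in $\xi_m$. The recursion for coarser levels now starts from $u_m^*$.

Expand the exponential in powers of $K$. The term of order $p$ in $\hat u_m^*(\omega)$ is
$$\frac1{p!}\int_{Q^p}\int_{\omega_1+\dots+\omega_p=\omega}\prod_l\hat K(\omega_l)\,\exp\Big\{-\tfrac12\operatorname{Var}\sum_l\omega_l\xi_m(x_l)\Big\}.$$
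It is nonnegative, and removing the affine terms can only increase it. We bound three groups of terms.

- *Order one.* This term is at most $b^{-m}\lambda\omega^2$.

- *Order two.* The affine terms make the variance at least $c(\omega_1^2+\omega_2^2)|x_1-x_2|^2$. By the Cauchy–Schwarz inequality, the frequency integral is at most $C\lambda^2\min(|x_1-x_2|^{-5},\varepsilon^{-5})$. Since $Q$ is five-dimensional, the term is at most $Cb^{-m}\lambda^2k$.

- *Orders three and higher.* Remove the affine terms and replace $K$ by $k^{10}K$. Over the levels $m,\dots,k$ we have $\Gamma_5\le Ck^{11}$ and $\Gamma_1\le C2^{-3m}\le Ck^{-33}$. Hence (12) and Proposition 14 apply for large $n$, with $k^{10}\lambda$ in place of $\lambda$. They bound the modified series by $b^{-m}(k^{10}\lambda\omega^2+C\lambda^2k^{31})$. Each term of order at least three has been multiplied by at least $k^{30}$, so the original terms sum to at most $b^{-m}(\lambda\omega^2+C\lambda^2k)$.

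Thus $\hat u_m^*\le b^{-m}(2\lambda\omega^2+Ca^4)$. Over the levels $0,\dots,m$ we have $\Gamma_1\le C$ and $\Gamma_5\le Cm^{11}\le Ck$. A second application of Proposition 14 gives $\|v_0\|_1\le Ca^2$.

In all cases (7) holds for small $a$, and Proposition 12 completes the proof. ∎

## 5. Conclusions and future research

For bounded densities, Theorem 4 gives the order of the smallest uniformly detectable dominance effect in every dimension. By Theorem 2, passing from weak joint dominance on a given scale to dominance on all scales costs exactly a factor of order $\sqrt{\log n}$. In high dimension, dominance keeps the exponent at $1/4$, and from dimension seven onwards a comparison of means has the optimal rate. The following questions are not settled here.

**1. Dominance as the null hypothesis.** The test of Belzunce and Martínez-Riquelme (2026) takes dominance, rather than equivalence, as its null hypothesis. Our lower bounds also apply to that problem, after exchanging the two components. Our upper bounds do not.

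**2. Constants and implementation.** The constants have not been optimized, and the tests use $B$ and auxiliary randomization. Their behaviour in moderate samples remains to be studied.

**3. Unbounded densities.** The level holds without regularity assumptions, but the power bounds require a bounded density, possibly after a known transformation as in Remark 6. The rates under weaker conditions are not determined here.
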